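# A Short Proof of Recurrence for Discounted Stochastic Optimal Control under Cost-Controllability and Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the recurrence theorem of Moldenhauer, Nešić, Granzotto, Postoyan and Teel (2025) for nonlinear discrete-time stochastic systems whose inputs are near-optimal for a discounted cost. Under their measurability, cost-controllability and detectability assumptions, uniform semi-global practical recurrence of strictly causal solutions follows from one discounted drift inequality and one telescoping sum. Their local boundedness assumption is not needed, and both the entry time and the threshold on the discount factor are explicit. When local boundedness and continuity conditions are added, the same argument proves the robust version of the theorem.

## 1. Introduction

Discounted costs are a standard criterion in stochastic optimal control, as they can remain finite when noise acts forever (Hernández-Lerma and Lasserre, 1996). They do not guarantee stability, because a controller that discounts the future may prefer leaving the state far from its target to paying for its return. For deterministic systems, Postoyan et al. (2017), building on Grimm et al. (2005), proved semi-global practical stability in the discount factor under cost-controllability and detectability. Granzotto et al. (2024) studied the stochastic linear quadratic problem.

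This paper concerns the result of Moldenhauer et al. (2025, Theorem 8) for general nonlinear stochastic systems. They formulate stochastic cost-controllability and detectability conditions and, assuming also measurability and local boundedness, establish a form of *semi-global practical recurrence*, a notion due to Grammatico et al. (2013). In words, if the discount factor $\gamma$ is close to 1, then near-optimally controlled solutions that start in a given bounded set enter a target set within a fixed time with high probability.

Their proof seeks a Lyapunov function that decreases in expectation. The decrease is shown only on a bounded set, so a first lemma confines the solutions to such a set with high probability, and a second provides bounds on the Lyapunov function. The proof then conditions on the solution being both confined and outside the target, and tracks ratios of probabilities until it reaches a contradiction.

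We show that all of these steps can be omitted. If the discount factor is left in front of the expectation, the drift inequality holds on the whole state space, for a function that is nonnegative directly by assumption. Summing it with weights $\gamma^k$ proves the theorem. The argument, given in full in Appendix A, needs no auxiliary lemma and no local boundedness. With local boundedness and continuity conditions, it also yields the robust version (Moldenhauer et al., 2025, Theorem 12), whose proof is not written out there.

The tools are known. Adding the detectability function to the value function is the idea of Grimm et al. (2005) and Postoyan et al. (2017), and our function is a small modification of the one in Moldenhauer et al. (2025). Shifting $V_\gamma$ by a constant to obtain a relative value function comes from the vanishing discount method, see Schäl (1993). Summing a drift inequality up to an entry time is the argument behind Foster's criterion and the comparison theorem (Meyn and Tweedie, 1993, Chapters 11 and 14). Discounted inequalities of the kind we use occur in deterministic dissipativity theory (Gaitsgory et al., 2018; Grüne and Krügel, 2021), in relaxed dynamic programming (Moldenhauer et al., 2026b) and in stochastic reachability (Xue, 2023). Our contribution is to observe that this form of the inequality suffices for the recurrence theorem. We have not had access to the later journal article by Moldenhauer et al. (2026a), so our comparisons refer to the 2025 paper.

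Sections 2 and 3 fix the notation and the closed loop. Section 4 states the assumptions and the main theorem, Section 5 treats perturbations, and Section 6 concludes. The proofs are in the appendices.

## 2. Notation and basic definitions

We write $|\cdot|$ for the Euclidean norm and $\lceil\cdot\rceil$ for the ceiling function. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\alpha(0)=0$. A function is *locally bounded* if it is bounded on every compact subset of its domain. A nonnegative function is *radially unbounded* if all its sublevel sets are bounded.

Measurability in Euclidean spaces is in the Borel sense. Random variables are defined on a probability space $(\Omega,\mathcal F,\mathbb P)$ and printed in boldface. The indicator of an event $S$ is $1_S$.

## 3. Problem statement

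The setting is that of Moldenhauer et al. (2025), which we recall for completeness.

### 3.1 System and cost

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$ be closed and let $\mathcal V\subseteq\mathbb R^q$ be measurable. The system is

$$x^+=f(x,u,v),\qquad f:\mathcal X\times\mathcal U\times\mathcal V\to\mathcal X. \tag{1}$$

Its random inputs $\mathbf v_0,\mathbf v_1,\dots$ are independent copies of a $\mathcal V$-valued random variable $\mathbf v$. For a stage cost $\ell:\mathcal X\times\mathcal U\to\mathbb R_{\ge0}$ and $\gamma\in(0,1)$, the value function is

$$V_\gamma(x):=\inf_h\ \mathbb E\Big[\sum_{k=0}^\infty\gamma^k\ell\big(\boldsymbol\varphi_k,h(\boldsymbol\varphi_k)\big)\Big].$$

Here $h:\mathcal X\to\mathcal U$ ranges over measurable policies, $\boldsymbol\varphi_0=x$ and $\boldsymbol\varphi_{k+1}=f(\boldsymbol\varphi_k,h(\boldsymbol\varphi_k),\mathbf v_k)$.

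### 3.2 Near-optimal controls

Given a tolerance $\eta:\mathcal X\to\mathbb R_{\ge0}$, the set $\mathcal U_\gamma^\eta(x)$ of near-optimal inputs at $x$ consists of all $u\in\mathcal U$ with

$$\ell(x,u)+\gamma\,\mathbb E[V_\gamma(f(x,u,\mathbf v))]\le V_\gamma(x)+\eta(x). \tag{2}$$

Optimal inputs correspond to $\eta=0$.

### 3.3 Strictly causal solutions

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\mathbf v_0,\dots,\mathbf v_k$, and let $\mathcal F_{-1}:=\{\varnothing,\Omega\}$.

**Definition 1.** The set $\mathcal S_\gamma^\eta(x_0)$ of *strictly causal solutions* from $x_0\in\mathcal X$ consists of the sequences $\mathbf x=(\mathbf x_k)_{k\ge0}$ of $\mathcal X$-valued random variables such that $\mathbf x_0=x_0$ and, for each $k$,

$$\mathbf x_{k+1}=f(\mathbf x_k,\mathbf u_k,\mathbf v_k),\qquad \mathbf u_k\in\mathcal U_\gamma^\eta(\mathbf x_k),$$

for some $\mathcal F_{k-1}$-measurable $\mathbf u_k$. ◇

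For measurable $f$, induction shows that $\mathbf x_k$ is $\mathcal F_{k-1}$-measurable. Causality is used through one fact. If $\boldsymbol\xi$ is an $\mathcal F_{k-1}$-measurable random vector, then it is independent of $\mathbf v_k$, and Tonelli's theorem gives

$$\mathbb E[\phi(\boldsymbol\xi,\mathbf v_k)]=\mathbb E[\bar\phi(\boldsymbol\xi)],\qquad\text{where }\bar\phi(\xi):=\mathbb E[\phi(\xi,\mathbf v)], \tag{3}$$

for every measurable $\phi\ge0$.

## 4. Semi-global practical recurrence

### 4.1 Assumptions

The following conditions are taken from Moldenhauer et al. (2025, Assumptions 2 and 3). They involve a function $\sigma:\mathcal X\to\mathbb R_{\ge0}$ that measures the size of the state.

**Assumption 2.** Each of $f$, $\ell$, $\eta$, $\sigma$ and $V_\gamma$, $\gamma\in(0,1)$, is finite-valued and measurable. ◇

**Assumption 3.**

(i) *Cost-controllability.* There are $\overline\alpha_V\in\mathcal K_\infty$, constants $c,e_1,e_2\ge0$ and numbers $c_\gamma\in[0,c]$ such that, for all $\gamma\in(0,1)$ and $x\in\mathcal X$,

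$$-e_1\le V_\gamma(x)-\frac{c_\gamma}{1-\gamma}\le e_2+\overline\alpha_V(\sigma(x)). \tag{4}$$

(ii) *Detectability.* There are a measurable function $W$ on $\mathcal X$, functions $\overline\alpha_W,\alpha_W\in\mathcal K_\infty$ and $d>0$ such that, for all $x\in\mathcal X$ and $u\in\mathcal U$,

$$0\le W(x)\le\overline\alpha_W(\sigma(x)), \tag{5}$$

$$\mathbb E[W(f(x,u,\mathbf v))]\le W(x)-\alpha_W(\sigma(x))+\ell(x,u)+d. \tag{6}$$

◇

The original theorem also requires $\sigma$ to be locally bounded and radially unbounded, and $f$ and the near-optimal inputs to be locally bounded. We need these conditions only for robustness, and defer them to Assumption 7. They do not follow from Assumptions 2 and 3, as a system with a redundant actuator shows.

**Example 4.** Let $x^+=x+u_1+u_2+v$ with $\mathcal X=\mathcal V=\mathbb R$, $\mathcal U=\mathbb R^2$, $\mathbb E[\mathbf v]=0$ and $s:=\mathbb E[\mathbf v^2]<\infty$. Take $\ell(x,u)=x^2$, $\sigma(x)=|x|$ and $\eta=0$. Every stage after the first costs at least $s$ in expectation, with equality if $u_1+u_2=-x$. Hence $V_\gamma(x)=x^2+\gamma s/(1-\gamma)$. Assumption 3 holds with $c_\gamma=\gamma s$, $e_1=e_2=0$, $W=0$, any $d>0$, and all three $\mathcal K_\infty$-functions equal to $r\mapsto r^2$. However, $\mathcal U_\gamma^0(x)=\{u\mid u_1+u_2=-x\}$ is unbounded. ◇

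### 4.2 Main result

For $\gamma\in(0,1)$ and $\delta>0$, the target set is

$$\mathcal A_{\gamma,\delta}:=\{x\in\mathcal X\mid \alpha_W(\sigma(x))\le c_\gamma+d+\eta(x)+\delta\}.$$

For $\Delta_0>0$ we put

$$M:=e_1+e_2+\overline\alpha_V(\Delta_0)+\overline\alpha_W(\Delta_0)>0. \tag{7}$$

**Theorem 5.** Suppose that Assumptions 2 and 3 are satisfied. Given $\Delta_0,\delta,p>0$, set

$$T:=\Big\lceil\frac{2M}{p\delta}\Big\rceil,\qquad\gamma^\star:=2^{-1/T}.$$

Then, for all $\gamma\in(\gamma^\star,1)$, all $x_0\in\mathcal X$ with $\sigma(x_0)<\Delta_0$ and all $\mathbf x\in\mathcal S_\gamma^\eta(x_0)$,

$$\mathbb P\big[\exists k\in\{0,\dots,T\}:\mathbf x_k\in\mathcal A_{\gamma,\delta}\big]>1-p. \tag{8}$$

◇

Appendix A contains the proof. Theorem 5 implies Theorem 8 of Moldenhauer et al. (2025), since it has the same target set and the same uniformity under fewer hypotheses. The time $T$ is no larger than the one constructed there. The threshold $\gamma^\star$ depends on the system only through $M$, whereas theirs depends on a bound for the reachable states. We do not claim that one threshold is always below the other.

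The simplification comes from the position of $\gamma$. Dividing (2) by $\gamma$ to estimate an undiscounted increment produces the term $\gamma^{-1}(1-\gamma)V_\gamma(x)$. This term may be unbounded in $x$, which is why the original proof confines the solutions. We do not divide by $\gamma$, so the term does not appear. We instead obtain a sum with weights $\gamma^k$, and for $\gamma>\gamma^\star$ these weights exceed $1/2$ up to time $T$.

## 5. Robustness

We turn to the perturbed solutions of Moldenhauer et al. (2025, Definition 9). Nothing in this section is used for Theorem 5.

**Definition 6.** For $\varepsilon>0$, the set $\mathcal S_{\gamma,\varepsilon}^\eta(x_0)$ consists of the sequences $\mathbf x$ of $\mathcal X$-valued random variables with $\mathbf x_0=x_0$ that have the following property. For each $k$ there are a $\mathcal U$-valued $\mathbf u_k$ and perturbations $\mathbf p_k^1,\dots,\mathbf p_k^4$ of norm less than $\varepsilon$ such that

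$$\hat{\mathbf x}_k:=\mathbf x_k+\mathbf p_k^2\in\mathcal X,\qquad \hat{\mathbf u}_k:=\mathbf u_k-\mathbf p_k^3\in\mathcal U_\gamma^\eta(\hat{\mathbf x}_k),$$

$$\check{\mathbf x}_k:=\mathbf x_k+\mathbf p_k^1\in\mathcal X,\qquad \mathbf x_{k+1}=f(\check{\mathbf x}_k,\mathbf u_k,\mathbf v_k)+\mathbf p_k^4.$$

Here $\mathbf u_k,\mathbf p_k^2,\mathbf p_k^3$ are $\mathcal F_{k-1}$-measurable and $\mathbf p_k^1,\mathbf p_k^4$ are $\mathcal F_k$-measurable. ◇

For such a solution, let $\mathbf z_{k+1}:=f(\hat{\mathbf x}_k,\hat{\mathbf u}_k,\mathbf v_k)$ be the successor state anticipated by the controller, and let $\mathbf z_0:=x_0$.

**Assumption 7.** The functions $f$ and $\sigma$ are locally bounded, and $\sigma$ is radially unbounded. For each compact $D\subseteq\mathcal X$, the union of the sets $\mathcal U_\gamma^\eta(x)$ over $x\in D$ and $\gamma\in(0,1)$ is bounded. ◇

**Assumption 8.** The functions $\sigma$, $\eta$, $W$ and $f(\cdot,\cdot,v)$, $v\in\mathcal V$, are continuous. The family $\{V_\gamma\mid\gamma\in(0,1)\}$ is equicontinuous at each point of $\mathcal X$. ◇

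Assumption 8 is part of Assumption 10 of Moldenhauer et al. (2025). The remaining parts, continuity of $\ell$ and equicontinuity of $\mathbb E[V_\gamma(f(\cdot,\cdot,\mathbf v))]$, will not be required.

To use continuity, we now do confine the solutions. The next lemma follows the reachable set construction of Moldenhauer et al. (2025, Appendix B), which they trace to Teel et al. (2014, Lemma 4).

**Lemma 9.** Suppose that Assumptions 2 and 7 are satisfied. Given $\Delta_0>0$, an integer $T\ge0$ and a compact $C\subseteq\mathcal V$, there are compact sets $K\subseteq\mathcal X$ and $L\subseteq\mathcal U$ with the following property. For all $\gamma\in(0,1)$, $\varepsilon\in(0,1]$, $x_0$ with $\sigma(x_0)<\Delta_0$, $\mathbf x\in\mathcal S_{\gamma,\varepsilon}^\eta(x_0)$ and $k\in\{0,\dots,T\}$,

$$\mathbf v_0,\dots,\mathbf v_{k-1}\in C\quad\Longrightarrow\quad \mathbf x_k,\hat{\mathbf x}_k,\check{\mathbf x}_k,\mathbf z_k\in K\ \text{ and }\ \mathbf u_k,\hat{\mathbf u}_k\in L.$$

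◇

In particular, choose $C$ with $\mathbb P[\mathbf v\notin C]<p/(T+1)$ and $\Delta>\sup_K\sigma$. Then $\sigma(\mathbf x_k)<\Delta$ for all $k\le T$ with probability greater than $1-p$. Since exact solutions are perturbed solutions with zero perturbations, this recovers Lemmas 7 and 11 of Moldenhauer et al. (2025).

**Theorem 10.** Suppose that Assumptions 2, 3, 7 and 8 are satisfied. Given $\Delta_0,\delta,p>0$, set $T:=\lceil16M/(p\delta)\rceil$ and $\gamma^\star:=2^{-1/T}$. Then there is $\varepsilon>0$ such that (8) holds for all $\gamma\in(\gamma^\star,1)$, all $x_0\in\mathcal X$ with $\sigma(x_0)<\Delta_0$ and all $\mathbf x\in\mathcal S_{\gamma,\varepsilon}^\eta(x_0)$. ◇

Lemma 9 and Theorem 10 are proved in Appendices B and C.

## 6. Conclusion

Under measurability, cost-controllability and detectability, strictly causal near-optimal closed loops satisfy a global discounted drift inequality. Its telescoping sum gives semi-global practical recurrence, with an explicit entry time and discount threshold. Local boundedness and continuity are needed in our argument only to pass to perturbed solutions, where they determine the admissible size of the perturbations.

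## Appendix A. Proof of Theorem 5

**Part 1: The drift inequality.** Define

$$Y_\gamma:=V_\gamma+W-\frac{c_\gamma}{1-\gamma}+e_1,\qquad g_\gamma:=\alpha_W\circ\sigma-c_\gamma-d-\eta.$$

By (4) and (5), $Y_\gamma\ge0$ on $\mathcal X$ and $Y_\gamma(x_0)\le M$. By definition, $g_\gamma>\delta$ outside $\mathcal A_{\gamma,\delta}$.

Let $x\in\mathcal X$ and $u\in\mathcal U_\gamma^\eta(x)$. Adding (2) and (6) cancels $\ell(x,u)$. Since $\gamma W\le W$, we get

$$\gamma\,\mathbb E[(V_\gamma+W)(f(x,u,\mathbf v))]\le(V_\gamma+W)(x)-g_\gamma(x)-c_\gamma.$$

Add $\gamma\big(e_1-\frac{c_\gamma}{1-\gamma}\big)$ to both sides. As $c_\gamma+\frac{\gamma c_\gamma}{1-\gamma}=\frac{c_\gamma}{1-\gamma}$ and $\gamma e_1\le e_1$, this gives

$$\gamma\,\mathbb E[Y_\gamma(f(x,u,\mathbf v))]\le Y_\gamma(x)-g_\gamma(x). \tag{A.1}$$

**Part 2: Summation.** Let $S_k\in\mathcal F_{k-1}$ be the event that $\mathbf x_0,\dots,\mathbf x_k$ all lie outside $\mathcal A_{\gamma,\delta}$, and let $y_k:=\mathbb E[Y_\gamma(\mathbf x_k)1_{S_k}]\ge0$. We use $S_{k+1}\subseteq S_k$, and then (A.1) together with (3) for $\boldsymbol\xi=(\mathbf x_k,\mathbf u_k,1_{S_k})$, to obtain

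$$\gamma y_{k+1}\le\gamma\,\mathbb E\big[Y_\gamma(f(\mathbf x_k,\mathbf u_k,\mathbf v_k))1_{S_k}\big]\le y_k-\delta\,\mathbb P(S_k).$$

Since $y_0\le M$, every $y_k$ is finite. Multiplying by $\gamma^k$ and summing over $k=0,\dots,T$ yields

$$\delta\sum_{k=0}^T\gamma^k\,\mathbb P(S_k)\le y_0-\gamma^{T+1}y_{T+1}\le M.$$

For $k\le T$ we have $\gamma^k\ge1/2$ and $\mathbb P(S_k)\ge\mathbb P(S_T)$. Therefore

$$\mathbb P(S_T)\le\frac{2M}{\delta(T+1)}<p,$$

which is (8). ∎

## Appendix B. Proof of Lemma 9

Let $\mathcal X(r)$ and $\mathcal U(r)$ be the sets of points of norm at most $r$ in $\mathcal X$ and $\mathcal U$. They are compact because $\mathcal X$ and $\mathcal U$ are closed. By Assumption 7, there is $r_0$ such that $\sigma(x)<\Delta_0$ implies $|x|\le r_0$. Given $r_k$, the same assumption provides $s_k$ and $r_{k+1}\ge r_k$ such that

- $|u|\le s_k$ for all $u\in\mathcal U_\gamma^\eta(x)$, $x\in\mathcal X(r_k+1)$ and $\gamma\in(0,1)$;
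- $|f|\le r_{k+1}-1$ on $\mathcal X(r_k+1)\times\mathcal U(s_k+1)\times C$.

Suppose that $|\mathbf x_k|,|\mathbf z_k|\le r_k$, as is the case for $k=0$. Since $\varepsilon\le1$, we have $\hat{\mathbf x}_k,\check{\mathbf x}_k\in\mathcal X(r_k+1)$ and $\hat{\mathbf u}_k,\mathbf u_k\in\mathcal U(s_k+1)$. If also $\mathbf v_k\in C$, then $|\mathbf x_{k+1}|,|\mathbf z_{k+1}|\le r_{k+1}$. By induction, the lemma holds with $K:=\mathcal X(r_T+1)$ and $L:=\mathcal U(1+\max_{k\le T}s_k)$. ∎

## Appendix C. Proof of Theorem 10

We keep $Y_\gamma$ and $g_\gamma$ from Appendix A and set $\theta:=\min\{\delta/4,M\}$.

**Part 1: Choice of $\varepsilon$.** By inner regularity of the law of $\mathbf v$, there is a compact $C\subseteq\mathcal V$ with $\mathbb P[\mathbf v\notin C]<p/(4T)$. Let $K$ and $L$ be given by Lemma 9. By Assumption 8, the families $\{Y_\gamma\}$ and $\{g_\gamma\}$ are pointwise equicontinuous, hence uniformly equicontinuous on the compact set $K$. Thus there is $\rho\in(0,1]$ such that, for all $\gamma\in(0,1)$ and $x,x'\in K$ with $|x-x'|\le3\rho$,

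$$|Y_\gamma(x)-Y_\gamma(x')|\le\theta,\qquad|g_\gamma(x)-g_\gamma(x')|\le\theta. \tag{C.1}$$

Let $m_\varepsilon(v)$ be the supremum of $|f(x,u,v)-f(x',u',v)|$ over all $x,x'\in K$ and $u,u'\in L$ with $|x-x'|\le2\varepsilon$ and $|u-u'|\le\varepsilon$. By continuity, the supremum can be taken over a fixed countable dense set of such quadruples, so $m_\varepsilon$ is measurable. By uniform continuity of $f(\cdot,\cdot,v)$ on $K\times L$, we have $m_\varepsilon(v)\downarrow0$ as $\varepsilon\downarrow0$ for each $v$. We can therefore fix $\varepsilon\in(0,\rho]$, independent of $\gamma$, with $\mathbb P[m_\varepsilon(\mathbf v)>\rho]<p/(4T)$.

Let $G_k$ be the event that $\mathbf v_j\in C$ and $m_\varepsilon(\mathbf v_j)\le\rho$ for all $j<k$. The union bound gives $\mathbb P(\Omega\setminus G_T)<p/2$.

**Part 2: The drift inequality.** Take $\gamma$, $x_0$ and $\mathbf x$ as in the theorem. Let $S_k\in\mathcal F_{k-1}$ be the event that $G_k$ occurs and $\mathbf x_0,\dots,\mathbf x_k$ all lie outside $\mathcal A_{\gamma,\delta}$. Put $y_k:=\mathbb E[Y_\gamma(\hat{\mathbf x}_k)1_{S_k}]\ge0$, and let $k<T$. Lemma 9 places the states and inputs compared below in $K$ and $L$.

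On $S_k$ we have $g_\gamma(\mathbf x_k)>\delta$ and $|\hat{\mathbf x}_k-\mathbf x_k|<\varepsilon$, so $g_\gamma(\hat{\mathbf x}_k)>\delta-\theta$ by (C.1). On $S_{k+1}$ we have

$$|\hat{\mathbf x}_{k+1}-\mathbf z_{k+1}|\le|\mathbf p_{k+1}^2|+|\mathbf p_k^4|+m_\varepsilon(\mathbf v_k)\le3\rho,$$

so $Y_\gamma(\hat{\mathbf x}_{k+1})\le Y_\gamma(\mathbf z_{k+1})+\theta$. Now use $Y_\gamma\ge0$ and $S_{k+1}\subseteq S_k$, followed by (A.1) and (3) for $\boldsymbol\xi=(\hat{\mathbf x}_k,\hat{\mathbf u}_k,1_{S_k})$. This gives

$$\gamma y_{k+1}\le\gamma\,\mathbb E\big[(Y_\gamma(\mathbf z_{k+1})+\theta)1_{S_k}\big]\le y_k-(\delta-2\theta)\,\mathbb P(S_k)\le y_k-\frac\delta2\,\mathbb P(S_k).$$

**Part 3: Summation.** By (C.1), $y_0\le Y_\gamma(x_0)+\theta\le2M$, so $y_0,\dots,y_T$ are finite. Multiplying by $\gamma^k$ and summing over $k=0,\dots,T-1$ gives

$$\frac{\delta T}{4}\,\mathbb P(S_T)\le\frac\delta2\sum_{k=0}^{T-1}\gamma^k\,\mathbb P(S_k)\le2M.$$

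Hence $\mathbb P(S_T)\le8M/(\delta T)\le p/2$. The event that $\mathbf x_0,\dots,\mathbf x_T$ all avoid $\mathcal A_{\gamma,\delta}$ is contained in $S_T\cup(\Omega\setminus G_T)$, so its probability is less than $p$. ∎
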